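# Approximation algorithm for the 2-stage stochastic spanning tree problem with independent costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2-stage stochastic minimum spanning tree problem, some edges are bought at known costs, and the tree is completed once random second-stage costs are revealed. For correlated costs the problem is NP-hard to approximate within a logarithmic factor. We show that independence lowers this barrier exponentially. For independent second-stage costs with explicitly listed finite distributions, we give a randomized polynomial-time $O((\log\log N)^3)$-approximation algorithm, where $N$ is the binary input length. We also show that no constant ratio is possible unless P = NP, and no ratio $o(\log\log N)$ is possible unless NP ⊆ DTIME$(m^{O(\log\log\log m)})$. For binary matroids, logarithmic NP-hardness persists under independence.

*Keywords:* Two-stage stochastic minimum spanning tree; Independent costs; Network reliability

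## 1. Introduction

We study the 2-stage stochastic minimum spanning tree problem. Every edge has a known first-stage cost and a random second-stage cost. We buy a forest, observe the second-stage costs, and then buy the cheapest completion to a spanning tree. The aim is to minimize the expected total payment.

Dhamdhere, Ravi and Singh [5] gave an $O(\log n+\log k)$-approximation for $n$ vertices and $k$ listed scenarios. They also obtained a logarithmic ratio for sampled distributions with bounded cost inflation, and proved $\Omega(\log n)$ hardness. Fukunaga, Ravi, Rudenko and Tang [8] extended the first result to matroids. Their algorithm brings the second-stage cost within a polynomial factor of the optimum, and then pays the logarithm of that factor to close the gap.

The lower bound encodes set cover in the correlations between edge costs, so it does not apply to independent costs. Independent costs were studied in [5] and by Flaxman, Frieze and Krivelevich [7] for the uniform distribution on $[0,1]$. For general independent distributions we know of no earlier sublogarithmic ratio.

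**Our contribution.** For independent costs with explicitly listed finite distributions, we determine the approximation threshold up to a power.

- There is a randomized polynomial-time $O((\log\log N)^3)$-approximation, with no bound on cost inflation (Theorem 3).
- A constant ratio is impossible unless P = NP. A ratio $o(\log\log N)$ is impossible unless NP ⊆ DTIME$(m^{O(\log\log\log m)})$ (Theorem 5). These instances use costs and probabilities written in binary. The gap between $\log\log N$ and its cube remains open.
- For binary matroids with independent costs, the problem of [8] is still NP-hard to approximate within $\Omega(\log N)$ (Theorem 6).

The main tool is a result on network reliability. Karger [12] showed that when every cut fails with polynomially small probability, small cuts account for almost all failures; see also [3,9]. We need a statement of this kind for networks that may break into many components. Theorem 2 provides it for graphs with a bounded number of weakly connected parts at each scale, a property that our algorithm establishes first.

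Several ingredients come from earlier work. We use strong components [2] and tree packings [13], which were applied to reliability in [3]. Lemma 3 is similar in spirit to treewidth reduction [16]. Lemma 8 adapts anchored rectangles [1] and quasi-uniform sampling [21]; see [11] for another use of geometric hitting sets in connectivity augmentation. Sampling followed by an exponentially cheap completion was used for connectivity augmentation by Taziki and Vakilian [20].

Section 2 defines the problem, and Section 3 proves the reliability theorem. Section 4 presents the algorithm, and Section 5 the lower bounds.

## 2. Problem definition

Let $G=(V,E)$ be a connected multigraph on $n$ vertices. Each edge has a rational first-stage cost $c_0(e)\ge0$ and a random second-stage cost $c_1(e)\ge0$. The variables $c_1(e)$ are independent, and each is given by a finite list of rational values and probabilities. We write $N\ge n$ for the binary input length. By padding, we assume that $n$ exceeds a large constant.

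We seek $X\subseteq E$ minimizing
$$c_0(X)+\mathbb E[\mathrm{mst}(G/X)],$$
where $\mathrm{mst}$ is the minimum cost of a spanning tree under $c_1$. Let OPT be the optimal value. We allow cycles in $X$, since passing to a maximal forest of $X$ does not increase the cost.

## 3. Properties of independent failures

Our algorithm controls only cuts of small weight. This section shows that such cuts bound the expected number of components. As an illustration, suppose two vertices are joined by many long paths, each broken with probability $\mu$. A cut between the two vertices is large. However, breaking two paths has probability $\mu^2$, which is comparable to the probability of breaking one path twice. The latter event is the failure of a small cut. We extend this comparison to general graphs.

**Notation.** For $S\subseteq V$, let $\delta(S)$ be the set of edges with one end in $S$, and let $E(S)$ be the set of edges *spanned* by $S$, that is, with both ends in $S$. A *cut* is a set $\delta(S)$ with $\varnothing\ne S\ne V$. For a partition $\pi$, let $\delta(\pi)$ be the set of edges between different parts. Let $\kappa(F)$ be the number of components of $(V,F)$ minus one.

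Given *rates* $u\ge0$, a *$u$-sample* $R$ contains each edge $e$ independently with probability $1-\mathrm e^{-u(e)}$. An edge set $F$ *fails* if $F\cap R=\varnothing$, which has probability $\mathrm e^{-u(F)}$. Given edge weights $y$, let $\mathrm{rk}_d(R)$ be the rank over GF(2) of the failed cuts of weight at most $d$.

All graphs have at most $n$ vertices, and $J=\lceil\log_2(500\ln n)\rceil$.

We use the following known facts.

**Theorem 1.**

*(a) [14,17] If every cut has weight at least $s>0$ and $\alpha$ is a positive integer, then at most $n^{2\alpha}$ cuts have weight at most $\alpha s$. For fixed $\alpha$ they can be listed in polynomial time.*

*(b) (Tutte and Nash-Williams; see [19, Ch. 51].) If every cut has $y$-weight at least 1, then one can sample in polynomial time a spanning tree that contains each edge $e$ with probability at most $2y(e)$.*

*(c) [10] Two decreasing events of a product measure are nonnegatively correlated.*

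The *order* of a spanning tree $T$ is a depth-first preorder of its vertices. A depth-first tour uses each tree edge twice. Hence a cut $\delta(S)$ with $m$ edges of $T$ divides the order into at most $2m+1$ maximal intervals, each lying on one side. Those inside $S$ are the *runs* of $S$.

The next estimate is standard in reliability [9,12].

**Lemma 1.** *If $u(C)\ge s\ge20\ln n$ for every cut $C$, then $\sum_C\mathrm e^{-u(C)/2}\le \mathrm e^{-s/4}$. Moreover, some cut fails with probability at least $\frac12\sum_C\mathrm e^{-u(C)}$.*

**Proof.** By Theorem 1(a), the first sum is at most $\sum_{i\ge1}n^{2i+2}\mathrm e^{-is/2}\le2n^4\mathrm e^{-s/2}\le \mathrm e^{-s/4}$.

For the second claim, take $s$ to be the minimum cut value. Distinct cuts satisfy
$$2u(C\cup C')=u(C)+u(C')+u(C\triangle C')\ge u(C)+u(C')+s.$$
Thus the joint failure probabilities, summed over unordered pairs, total at most $\mathrm e^{-s}/2\le\frac12\sum_C\mathrm e^{-u(C)}$. The Bonferroni inequality gives the claim. □

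We first work in a discretized setting, which stays fixed through Lemma 5. Let $L=\lceil2000\ln n\rceil$. Let $H$ be a multigraph on $V$ whose edges are partitioned into classes $E_0,\dots,E_{J-1}$, and assume that:

- each edge of class $i$ has weight $y(e)=1/(L2^i)$;
- each cut has weight at least $1/2$;
- each edge has rate at least $1/(2L)$.

Put
$$D=320J,\quad K=DL2^J,\quad k=16D+1,\quad q=(7K)^k,\quad B_H=\sum_i|E_i|\,\mathrm e^{-20\cdot2^i}.$$
A cut of weight at most $D$ has at most $K$ edges. Also $K\ge\max\{k,\log_2n\}$, and $K^{O(k^2)}=\exp(O((\log\log n)^3))$.

Fix a root $r$ and a spanning tree $T$ of $H$. Call $S$ *simple* if $|\delta(S)|\le K$ and $|\delta(S)\cap T|\le8D$. A simple set and its complement have at most $k$ runs together. Therefore simple sets have at most $2(|Z|+1)^k$ different intersections with any vertex set $Z$.

**Lemma 2.** *For any family of connected simple sets with a common vertex $t$, the union of the family is the union of at most $q$ of its members.*

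**Proof.** In a member $S$, give depth 1 to the run containing $t$. Give depth $d+1$ to each remaining run joined by an edge to a run of depth $d$. Since $S$ is connected, every run gets a depth of at most $k$. We build subfamilies $\mathcal M_d$ whose union contains all runs of depth at most $d$ of all members.

For any vertex $z$, two members cover all runs through $z$: those whose runs through $z$ reach farthest left and farthest right. Taking $z=t$ gives $\mathcal M_1$.

Call a vertex *special* for $M\in\mathcal M_d$ if it is an end of a run of $M$ or the outer end of an edge of $\delta(M)$. There are at most $K+2k$ such vertices. Form $\mathcal M_{d+1}$ by adding the two members above for each special vertex that lies in some member.

A run $I$ of depth $d+1$ has a vertex $v$ adjacent to a vertex of some $M\in\mathcal M_d$. If $v\notin M$, then $v$ is special. If $v\in M$, then either $I\subseteq M$ or $I$ contains an end of a run of $M$. In each case $I$ is covered. Finally, $|\mathcal M_{d+1}|\le7K|\mathcal M_d|$. □

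A *bundle* is a family $\mathcal G$ of simple sets $S$ that have a common vertex, avoid $r$, and have both $S$ and $V\setminus S$ connected. Its *support* is $W=\bigcup_{S\in\mathcal G}\delta(S)$. Parallel edges lie in the same cuts, so $|W|\le Kn^2$.

**Lemma 3.** *For every bundle there is a rooted tree of vertex sets, called regions, with root $V$ and depth $O(\log n)$, such that:*

- *leaves span no edge of $W$;*
- *every other region $U$ is partitioned by at most $2Kq+1$ children;*
- *the set $Y_U$ of edges between different children of $U$ has size at most $2Kq$.*

**Proof.** All regions will be connected. Suppose that $W'=W\cap E(U)$ is nonempty. For each $S\in\mathcal G$, choose a side, $S$ or $V\setminus S$, that spans at most half of $W'$. Apply Lemma 2 at the common vertex and at $r$. It gives at most $2q$ chosen sides that cover all chosen sides.

Delete the cuts of these sides, at most $2Kq$ edges in all, from $H[U]$. Let the resulting components be the children of $U$. Every edge of $W'$ has an end in one of the covering sides. A child spanning this edge lies inside that side, so it spans at most half of $W'$. The depth is therefore $O(\log(Kn^2))=O(\log n)$. □

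For an edge set $F$, let $\lambda(F)$ be the probability that $F$ contains a failed cut of weight at most $80J$. The next lemma is the general form of the comparison described at the start of the section.

**Lemma 4.** *The probability that $\delta(S)$ fails for some member $S$ of a bundle is at most*
$$K^{O(k^2)}\Big(\sum_{\text{regions }U}\lambda(W\cap E(U))+\sum_i|W\cap E_i|\,\mathrm e^{-20\cdot2^i}\Big).$$

**Proof.** Let $\partial U$ be the set of vertices of $U$ incident with $\delta(U)$. The *type* of a member $S$ in $U$ is $S\cap\partial U$, and its *piece* in $U$ is $\delta(S)\cap E(U)$. A piece is *light* if its weight is at most $40J$.

Let $Z_U$ be the set of ends of the edges in $\bigcup_{U'\supseteq U}Y_{U'}$. It has size $K^{O(k)}$, and it contains $\partial U''$ for every child $U''$ of a region $U'\supseteq U$. In particular, every region has $K^{O(k^2)}$ types.

For each region and type, choose a *reference* among the pieces of members of that type. If some of these pieces are light, choose a light one most likely to fail. Otherwise choose any of them.

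For a member $S$, declare $V$ *active*. Declare a child of an active region active if the piece of $S$ there differs from the reference for the type of $S$. An active region is *straight* if it and its active descendants form a path.

*Step 1: straight regions.* Call an edge set *heavy of class $i$* if its weight exceeds 40 and it equals $\delta(S)\cap E(U)\cap E_i$ for some member $S$ and some region $U$ that is straight for $S$. We count these sets.

Let $U=U_0\supset\dots\supset U_m$ be the regions on the active path that span an edge of $W\cap E_i$. Consider the children of $U_0,\dots,U_m$ other than $U_1,\dots,U_m$. Each is inactive or spans no edge of $W\cap E_i$. Hence the heavy set consists exactly of the class-$i$ edges in the sets $\delta(S)\cap Y_{U_a}$ and in the references of these children for the types of $S$. It is therefore determined by $U$, $U_m$ and $S\cap Z_{U_m}$.

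There are $O(\log n)|W\cap E_i|$ choices of $U_m$, then $O(\log n)$ choices of $U$, and $K^{O(k^2)}$ choices of the intersection. A heavy set of class $i$ has more than $40L2^i$ edges, so it fails with probability at most $\mathrm e^{-20\cdot2^i}$. Thus the second term of the lemma bounds the probability that some heavy set fails.

*Step 2: two pieces in one region.* Fix a region $U$ and a type. Let $P_0,\dots,P_m$ be its distinct light pieces, with $P_0$ the reference. Let $\mu$ be the probability that at least one of $P_1,\dots,P_m$ fails.

There are two disjoint subfamilies of these pieces, each containing a failed piece with probability at least $\mu/3$. If $P_0$ fails with probability at least $\mu/3$, take $\{P_0\}$ and the rest. Otherwise every piece fails with probability less than $\mu/3$. Then split $P_1,\dots,P_m$ after the shortest prefix that reaches probability $\mu/3$.

By Theorem 1(c), two distinct light pieces of this type fail together with probability at least $\mu^2/9$. Suppose they come from $S$ and $S'$. As these sets agree on $\partial U$, the symmetric difference of the pieces equals $\delta((S\triangle S')\cap U)$. This is a failed cut of weight at most $80J$ inside $W\cap E(U)$. So $\mu^2\le9\lambda(W\cap E(U))$.

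Let $\mu(U)$ be the probability that, for some type, a light piece other than its reference fails in $U$. Summing over the types gives
$$\mu(U)^2\le K^{O(k^2)}\lambda(W\cap E(U)).\tag{1}$$

*Step 3: conclusion.* Suppose that $\delta(S)$ fails and no heavy set fails. Then the piece of $S$ in every straight region is light.

If $V$ is straight, then $\delta(S)$ has weight at most $40J$. This event is accounted for by $\lambda(W)$.

Otherwise, take a lowest active region with two active children $U_1,U_2$. Both children are straight, so in each a light piece other than the reference fails. They span disjoint edge sets. For a given pair of siblings, this therefore has probability $\mu(U_1)\mu(U_2)\le\mu(U_1)^2+\mu(U_2)^2$. Each region has at most $2Kq$ siblings, so summing over pairs and applying (1) completes the proof. □

**Lemma 5.** *The expected number of components $S$ of $(V,R)$ with $r\notin S$ and $y(\delta(S))\le D$ is at most $Q_0\,(B_H+\mathbb E\,\mathrm{rk}_{80J}(R))$, where $Q_0=K^{O(k^2)}$.*

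**Proof.** Apply Theorem 1(b) to $2y$. By Markov's inequality, a cut of weight at most $D$ has at most $8D$ tree edges with probability at least $1/2$. We can thus fix $T$ so that simple components contribute at least half of the expectation.

Let $m\le n$ be a power of two. Call $t$ an *$m$-anchor* if its position in the order is a multiple of $\lceil m/k\rceil$. Let $\mathcal S(m,t)$ be the family of connected simple sets $S$ with $t\in S$, $r\notin S$ and $m\le|S|<2m$. A simple set of size at least $m$ has a run of length at least $\lceil m/k\rceil$. Hence every simple component avoiding $r$ lies in some $\mathcal S(m,t)$. Each such family contains at most one component.

For $S\in\mathcal S(m,t)$, let $\hat S$ be the complement of the component of $H-S$ that contains $r$. Then $S\subseteq\hat S$ and $\delta(\hat S)\subseteq\delta(S)$, and the sets $\hat S$ form a bundle. If $S$ is a component of $(V,R)$, then $\delta(\hat S)$ fails. So it suffices to sum Lemma 4 over these bundles.

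A simple set of size less than $2m$ contains at most $3k$ $m$-anchors. By Lemma 2, the connected simple sets of size less than $2m$ through a given vertex together contain at most $3kq$ $m$-anchors. Hence each edge lies in $K^{O(k)}$ of the supports. It also lies in $K^{O(k)}$ of the sets $W\cap E(U)$, counted over all bundles and regions. The second sums in Lemma 4 therefore total $K^{O(k)}B_H$.

For the first sums, fix $R$. Pick a failed cut of weight at most $80J$ in each set $W\cap E(U)$ that contains one. Each picked cut has at most $K$ edges, so it meets $K^{O(k)}$ others. Thus a $K^{-O(k)}$ fraction of them are edge-disjoint, and hence linearly independent. Taking expectations, the first sums total $K^{O(k)}\mathbb E\,\mathrm{rk}_{80J}(R)$. □

We now remove both the discretization and the restriction on the components.

**Theorem 2.** *Let a graph have rates $u$ and edge classes $E_0,\dots,E_{J-1}$, and put $y(e)=u(e)/2^i$ for $e\in E_i$. Suppose that every cut has $y$-weight at least 1. Suppose also that, for some $B\ge n^{-100}$, we have $y(E_i)\le B\,\mathrm e^{16\cdot2^i}$ for all $i$. Then a $u$-sample $R$ satisfies*
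$$\mathbb E\,\kappa(R)\le Q\,\big(B+\mathbb E\,\mathrm{rk}_{160J}(R)\big),\qquad Q=\exp(O((\log\log n)^3)).$$

**Proof.** Form $H$ by replacing each edge $e$, independently, by a Poisson number of copies with mean $Lu(e)$. Give copies of class $i$ the weight $y'=1/(L2^i)$. If each copy is then kept with probability $1/L$, the edges with a kept copy form a $u$-sample. Also
$$\mathbb E B_H\le LB\sum_i2^i\mathrm e^{-4\cdot2^i}\le LB.$$

For a cut $C$, the Chernoff bound gives $\Pr[y'(C)<y(C)/2]\le \mathrm e^{-Ly(C)/8}$. Apply Lemma 1 to the weights $Ly/4$. With probability at least $1-n^{-101}$, all cuts satisfy $y'(C)\ge y(C)/2$. The other outcomes of $H$ contribute at most $B$ to $\mathbb E\kappa(R)$. So fix an $H$ with this property, and use the weights $y'$ until the last step.

For $h\ge0$, let $R_h$ be a sample of $H$ in which an edge of class $i$ has rate
$$-\ln(1-1/L)-\min\{h,2^{i-1}\}\,y'(e)\ \ge\ 1/(2L).$$
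Thus $R_0$ is the set of kept copies, and Lemma 5 applies to every $R_h$. Put $f(h)=\mathbb E\kappa(R_h)$ and $\Lambda(h)=\mathbb E\,\mathrm{rk}_{80J}(R_h)$.

We obtain $R_0$ from $R_h$ by adding an independent sample with rates at most $hy'$. Each cut in a basis counted by $\mathrm{rk}_{80J}(R_h)$ still fails with probability at least $\mathrm e^{-80Jh}$. Hence $\Lambda(h)\le \mathrm e^{80Jh}\Lambda(0)$.

The derivative of $\mathbb E\kappa$ with respect to the rate of an edge is minus the probability that its ends lie in different components. So, except at finitely many points, $f'(h)$ is the expected weight of those edges between components whose class satisfies $2^{i-1}>h$. The remaining classes have total weight at most $\sum_{2^i\le2h}|E_i(H)|\le B_H\mathrm e^{40h}$.

The total weight between components is at least $D/2=160J$ times the number of components $S$ with $y'(\delta(S))>D$. Lemma 5 now yields
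$$f'(h)\ge160J\big(f(h)-Q_0(B_H+\Lambda(h))\big)-B_H\mathrm e^{40h}\ge160Jf(h)-M\mathrm e^{80Jh},$$
where $M=(160JQ_0+1)(B_H+\Lambda(0))$.

Multiply by $\mathrm e^{-160Jh}$ and integrate over $[0,\infty)$. Since $f\le n$, we get $f(0)\le M/(80J)$. Finally, cuts of $y'$-weight at most $80J$ have $y$-weight at most $160J$. Averaging over $H$ proves the theorem. □

## 4. Algorithm

### 4.1. Overview

We solve a relaxation and draw three samples from its solution $x$, each with rates $\beta x$, where $\beta=\Theta((\log\log N)^3)$. The first sample, after a cheap repair, establishes the hypotheses of Theorem 2. The second, after another repair, hits all small cuts on which $x$ is at least $1/2$. Theorem 2 then puts the second-stage cost within a factor $O(Q\log n)$ of the optimum. The third sample removes this factor at a price logarithmic in it, as in [5,8].

We do not optimize the polynomial running time. We treat logarithms as exact, since rounding them to polynomially many bits affects only constants.

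### 4.2. Preprocessing

We have OPT $=0$ exactly when the edges with $c_0=0$ or with $c_1=0$ surely connect the graph, and this case is trivial. Otherwise OPT lies in the range $2^{\pm\mathrm{poly}(N)}$.

Let $c_{\max}$ be the largest second-stage value. Independently reset each $c_1(e)$ to $c_{\max}$ with an exponentially small probability. This lowers no cost and at most doubles OPT, and it makes all rates below finite. We now use OPT for the perturbed instance.

Guess a power of two $b$ and divide all costs by $b$. For $j\in\mathbb Z$, let
$$R_j=\{e:c_1(e)\le2^j\},\qquad\Phi_j(X)=\mathbb E\,\kappa(X\cup R_j).$$
Kruskal's algorithm gives $\mathrm{mst}(G/X)=\int_0^\infty\kappa(X\cup\{e:c_1(e)\le t\})\,dt$. Hence
$$\tfrac12\sum_j2^j\Phi_j(X)\le\mathbb E[\mathrm{mst}(G/X)]\le\sum_j2^j\Phi_j(X).\tag{2}$$

Levels with $2^j\ge c_{\max}$ contribute nothing, and levels with $2^j<1/n$ contribute at most 2 in total. Call a remaining level *low* if $2^j\le n^{100}$, and *high* otherwise. For these levels, $R_j$ is a $u_j$-sample, with $u_j$ nondecreasing in $j$.

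For high $j$, put $\ell_j=(j-1)\ln2\ge99\ln n$. Group the high levels by $\lfloor\log_2\ell_j\rfloor$, and call the first level of each group *leading*. There are $O(\log n)$ low levels and $O(\log N)$ leading levels.

For $x\in[0,1]^E$, define
$$\rho(x,R)=\max\{|\pi|-1-x(\delta(\pi)):\ \delta(\pi)\cap R=\varnothing\}.$$
If $x$ is the indicator of $X$, this equals $\kappa(X\cup R)$. The common refinement of $m$ linearly independent cuts has at least $m+1$ parts. Therefore
$$\text{if $m$ independent cuts with $x(C)\le\tfrac12$ fail, then }\rho(x,R)\ge m/2.\tag{3}$$

We look for $x\in[0,1]^E$ satisfying the following constraints.

- (P1) $\sum_ec_0(e)x(e)\le1$.
- (P2) $\sum_{j\text{ low}}2^j\,\mathbb E\rho(x,R_j)\le4$.
- (P3) $u_j(C)/\ell_j+x(C)\ge1$ for every high $j$ and every cut $C$.
- (P4) $\sum_{j\text{ high}}2^j\sum_{C:\,u_j(C)\le4\ell_j}\mathrm e^{-u_j(C)}(1-x(C))^+\le4$.

**Lemma 6.** *In polynomial time, with probability at least $0.99$, we can find $b\le2\,\mathrm{OPT}$ and a vector $x$ satisfying (P1)–(P4).*

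**Proof.** Suppose that $b\ge\mathrm{OPT}$, and let $x$ be the indicator of an optimal set $X^*$. By (2), $\sum_j2^j\Phi_j(X^*)\le2$. So (P1) holds, and (P2) holds with right-hand side 2. A cut avoiding $X^*$ has $\mathrm e^{-u_j(C)}\le\Phi_j(X^*)\le \mathrm e^{-\ell_j}$, which gives (P3). Lemma 1 in $G/X^*$ gives (P4).

Replace (P2) by the requirement that its average over sampled scenarios be at most 3. The function $\rho$ takes values in $[0,n]$ and is 1-Lipschitz in $x$ for the $\ell_1$ norm. Apply Hoeffding's inequality and a union bound over a grid. Polynomially many scenarios make the error at most 1 for all $x$ and all guesses, with probability at least $0.99$.

The resulting convex system can be separated in polynomial time. Computing $\rho$ and a maximizing partition is the optimal attack problem [4]. Constraint (P3) is a minimum cut problem. When (P3) holds, the nonzero terms of (P4) come from cuts with $u_j(C)/\ell_j+x(C)\le5$, which Theorem 1(a) lists. We use the ellipsoid method and take the smallest feasible guess. □

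Fix this $x$. For low $j$, put $B_j=4\cdot2^{-j}$, so that $\mathbb E\rho(x,R_j)\le B_j$.

### 4.3. Repair steps

Given rates $u$, a number $s>0$ and $A\subseteq E$, give the edges of $A$ infinite rate. Let $\pi_s(A)$ be the partition into maximal sets inducing subgraphs of minimum cut at least $s$; singletons qualify. It is computed by repeatedly splitting a part along a cut of value less than $s$. Hence
$$u(\delta(\pi_s(A)))\le s\,(|\pi_s(A)|-1).\tag{4}$$
Adding to $A$ an edge inside a part leaves the partition unchanged. Adding an edge between parts makes it strictly coarser.

**Lemma 7.** *Let $p\ge1$ be an integer. Suppose that every partition $\pi$ with $|\pi|>p$ and $u(\delta(\pi))\le s|\pi|$ has $x(\delta(\pi))\ge|\pi|/16$. Given a $\beta x$-sample $A$, we can compute $Y$ in polynomial time with $|\pi_s(A\cup Y)|\le p$ and $\mathbb Ec_0(Y)\le16\,\mathrm e^{-\beta/16}$.*

*The hypothesis holds in the following cases:*

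*(i) $u=u_j$ for low $j$, any $s>0$, and $p=1+\lfloor4B_j\mathrm e^{8s}\rfloor$;*

*(ii) $u=u_j$ for high $j$, $s=\ell_j/4$, and $p=1$.*

**Proof.** Scan the edges by increasing $c_0$. Add an edge to $Y$ if it joins two current parts, and stop once at most $p$ parts remain.

Let $F_\theta=\{e:c_0(e)\le\theta\}$. If the scan passes all of $F_\theta$, the partition at that moment is $\pi_s(A\cup F_\theta)$. So $Y$ has at most $M_\theta(A)=(|\pi_s(A\cup F_\theta)|-p)^+$ edges of cost above $\theta$. By (4) and the hypothesis,
$$M_\theta(A)\le16\,x(\delta(\pi_s(A\cup F_\theta))).$$
In particular, $M_\theta(\varnothing)\le16\,x(E\setminus F_\theta)$.

Generate $A$ by letting each edge arrive at Poisson rate $x(e)$ for time $\beta$. Then $M_\theta$ drops by at least one at rate at least $M_\theta/16$. Hence $\mathbb EM_\theta(A)\le16\,\mathrm e^{-\beta/16}x(E\setminus F_\theta)$. Integrating over $\theta$ and using (P1) gives the cost bound.

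For (i), suppose that $\pi$ has $m\ge2$ parts, $u_j(\delta(\pi))\le sm$ and $x(\delta(\pi))<m/16$. More than half of its parts $S$ have both $u_j(\delta(S))\le8s$ and $x(\delta(S))\le1/2$. The cuts of any $\lceil m/2\rceil$ of these parts are linearly independent. By (3), $B_j\ge m\,\mathrm e^{-8s}/4$, so $m\le p$.

For (ii), sum (P3) over the parts of $\pi$. This gives $2x(\delta(\pi))\ge|\pi|-2u_j(\delta(\pi))/\ell_j\ge|\pi|/2$. □

**Lemma 8.** *Let $G'$ be obtained from $G$ by identifying vertices, with weights $y$ under which every cut has weight at least 1. Let $d\le N$ be a positive integer, and let $A'$ be a $\beta x$-sample. In randomized polynomial time we can compute $Y$ with*
$$\mathbb Ec_0(Y)=O(d^3\log^3N)\,\mathrm e^{-\beta/(400d^2)}$$
*such that, with probability at least $1-1/N$, the set $A'\cup Y$ meets every cut $C$ of $G'$ with $y(C)\le d$ and $x(C)\ge1/2$.*

**Proof.** Sample $O(d\log N)$ trees by Theorem 1(b). A cut of weight at most $d$ has at most $4d$ edges in a given tree with probability at least $1/2$. There are at most $n^{2d}$ such cuts. So, with probability at least $1-1/(2N)$, each of them has at most $4d$ edges in some sampled tree.

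Put $\gamma=1/(50d^2)$. For intervals $I,I'$ in the order of a sampled tree, let $E(I,I')$ be the set of edges with one end in each. Draw an independent sample $Z$ with rates $\Theta(d^2\log N)\,x$. With probability at least $1-1/(2N)$, it meets every set $E(I,I')$ of $x$-value at least $\gamma/4$.

We define *windows* of an edge $vw$, for both orientations and every sampled order. A dyadic interval is a set of positions $\{a2^h+1,\dots,(a+1)2^h\}$. Let $P$ be a prefix of a dyadic interval with last vertex $v$, or a suffix with first vertex $v$. The windows for $P$ are the minimal sets of the forms $E(P,[w,w'])$ and $E(P,[w',w])$ with $x$-value at least $\gamma/8$, when these exist. Each edge has $O(d\log^2N)$ windows.

Let $Y$ consist of the edges of $Z$ that have a window missed by $A'$. A window is missed with probability at most $\mathrm e^{-\beta\gamma/8}$, independently of $Z$. With (P1), this gives the cost bound.

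Now let $C$ be a cut as in the statement. It divides some sampled order into at most $8d+1$ intervals. Hence two of them, on opposite sides, satisfy $x(E(I,I'))\ge\gamma$. Every interval is the union of a suffix of a dyadic interval and a prefix of one. By symmetry, we may shrink $I$ to such a prefix $[z,z']$ with $x(E(I,I'))\ge\gamma/2$.

Choose a median $v^*\in I$ so that both $E([z,v^*],I')$ and $E([v^*,z'],I')$ have $x$-value at least $\gamma/4$. The second set contains an edge $vw\in Z$ with $v\in[v^*,z']$. Then $E([z,v],I')\subseteq C$ has $x$-value at least $\gamma/4$, so it contains a window of $vw$. Either $A'$ meets this window or $vw\in Y$. □

### 4.4. Main part

We first describe the weighted graphs to which Lemma 8 is applied. Let $X_1$ be the set bought in line 3 of Algorithm 1 below.

For a leading level $j$, let $G_j=G/X_1$ and $y_j=4u_j/\ell_j$. By Lemma 7(ii), every cut of $G_j$ has weight at least 1.

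For a low level $j$, use the rates $u_j$. By Lemma 7(i), some set $F_j$ of at most $4\mathrm e^8B_j$ edges connects the parts of $\pi_1(X_1)$. These edges are not bought. Put $\sigma_i=\pi_{2^i}(X_1\cup F_j)$ for $0\le i\le J$. Then $\sigma_0=\{V\}$, and $\sigma_{i+1}$ refines $\sigma_i$.

Obtain $G_j$ by shrinking the parts of $\sigma_J$. Its edge classes are $E_i=\delta(\sigma_{i+1})\setminus\delta(\sigma_i)$, and we set $y_j(e)=u_j(e)/2^i$ on $E_i$. By (4) and Lemma 7(i),
$$y_j(E_i)\le2(|\sigma_{i+1}|-1)\le8B_j\,\mathrm e^{16\cdot2^i}.$$

Given a cut of $G_j$, take the largest $i$ such that it splits a part of $\sigma_i$. Its edges inside that part have total rate at least $2^i$, and all belong to $E_i$. So the cut has weight at least 1. Thus $G_j$ and all its contractions satisfy the hypotheses of Theorem 2 with $B=8B_j$.

---

**Algorithm 1** $O((\log\log N)^3)$-approximation algorithm.

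**Input:** $G$, $c_0$, and the distributions of the costs $c_1(e)$
**Output:** a first-stage forest

1. Compute $b$ and $x$ by Lemma 6. Let $\beta=c(\log\log N)^3$ for a large constant $c$.
2. Draw independent $\beta x$-samples $A,A',A''$.
3. Apply Lemma 7(i) to $A$ for every low level and every $s\in\{1,2,4,\dots,2^J\}$. Apply Lemma 7(ii) to $A$ for every leading level. Let $X_1$ be the union of $A$ and all the repairs.
4. For every low or leading level $j$, apply Lemma 8 to $G_j$, $y_j$ and $A'$ with $d=160J$. Let $X_2$ be the union of $X_1$, $A'$ and all the repairs.
5. Return a maximal forest of $X_2\cup A''$.

---

In the next two lemmas, we assume that Lemma 6 and all calls to Lemma 8 succeed.

**Lemma 9.** $\sum_{j\text{ high}}2^j\Phi_j(X_2)\le9$.

**Proof.** We have $\Phi_j(X_2)\le\sum_C\mathrm e^{-u_j(C)}$, where $C$ ranges over the cuts avoiding $X_2$. Let $j_0$ lead the group of $j$, so that $u_{j_0}\le u_j$ and $\ell_j<2\ell_{j_0}$.

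If $u_j(C)\le4\ell_j$, then $y_{j_0}(C)\le32$, and Lemma 8 forces $x(C)<1/2$. By (P4), these cuts contribute at most 8 over all high levels.

Every cut of $G/X_2$ has $u_j$-value at least $\ell_{j_0}/4\ge20\ln n$. By Lemma 1, the cuts with $u_j(C)>4\ell_j$ contribute at most $2^j\mathrm e^{-2\ell_j}=2^{2-j}$ at level $j$. These terms sum to less than 1. □

**Lemma 10.** $\mathbb E_{A''}\sum_{j\text{ low}}2^j\Phi_j(X_2\cup A'')\le5$.

**Proof.** Fix a low level $j$. By Lemma 8, every cut of $G_j/X_2$ of weight at most $160J$ has $x(C)<1/2$. By (3), the failed ones have expected rank at most $2B_j$. Theorem 2 therefore bounds the expectation of $\kappa$ in $G_j/X_2$ by $10QB_j$.

By Lemma 1, each part of $\sigma_J$ is connected by $X_1\cup F_j\cup R_j$, except with probability $n^{-125}$. Hence
$$\Phi_j(X_2)\le|F_j|+n^{-123}+10QB_j=O(QB_j).$$

Now fix $R_j$, and let $A''$ arrive at rates $x$ for time $\beta$. By the definition of $\rho$, the current value of $\kappa$ drops at rate at least $\kappa-\rho(x,R_j)$. Thus
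$$\mathbb E_{A''}\Phi_j(X_2\cup A'')\le\mathbb E\rho(x,R_j)+\mathrm e^{-\beta}\Phi_j(X_2).$$
Multiply by $2^j$, sum, and use (P2). The total is $4+O(\mathrm e^{-\beta}Q\log n)\le5$. □

**Theorem 3.** *For independent second-stage costs with explicitly listed finite distributions, Algorithm 1 runs in polynomial time. With probability at least $0.9$, it returns a solution of cost $O((\log\log N)^3)\cdot\mathrm{OPT}$.*

**Proof.** All calls succeed with probability at least $0.95$. In units of $b$, the three samples have expected cost at most $3\beta$.

There are $O(\log^2N)$ repairs. The graphs $G_j$ and their weights are independent of $A'$, and $d=O(\log\log n)$. For large $c$, Lemmas 7 and 8 therefore bound the expected total cost of the repairs by 1.

On success, (2) and Lemmas 9 and 10 bound the expected second-stage cost by $2+9+5$. As $b\le2\,\mathrm{OPT}$, Markov's inequality completes the proof. □

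## 5. Hardness of approximation

We use the Lund–Yannakakis reduction with parallel repetition, stated for hitting set.

**Theorem 4** ([15,18]; see [22, Section 16.4]). *For every integer $\tau\ge2$, a 3SAT formula of size $m$ can be transformed in time $m^{O(\log\tau)}2^{O(\tau)}$ into a hitting set instance and an integer $h\ge1$. The optimum is at most $h$ if the formula is satisfiable, and at least $\tau h$ otherwise. All set sizes and element frequencies are at most $f=2^{O(\tau)}$.*

The last bound is read off from the construction. With $O(\log\tau)$ repetitions, the label cover instance has degrees and alphabets of size $\tau^{O(1)}$. Each of its edges is replaced by a set system on $2^{O(\tau)}$ points.

**Theorem 5.** *Consider independent second-stage costs that take at most two values each. Unless P = NP, no polynomial-time algorithm has a constant ratio. For some $\varepsilon>0$, none has ratio $\varepsilon\log\log N$ unless NP ⊆ DTIME$(m^{O(\log\log\log m)})$. The same holds for randomized algorithms under the corresponding randomized assumptions.*

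**Proof.** Take an instance from Theorem 4, with a ground set $V_0$ of size $p\ge2$. Color its sets greedily with $g=f^2$ colors so that sets of the same color are disjoint. Put
$$K_a=(8f)^a\lceil\log_2(gp)\rceil,\qquad t_0=0,\qquad t_a=2^{K_a}/(gp)\quad(1\le a\le g).$$

The graph has vertex set $V_0\cup\{r\}$ and two kinds of edges.

- For each $v\in V_0$ there is a *unit edge* $rv$, with $c_0=1$ and $c_1=t_g$.
- For each color $a$ there is a path through each set of color $a$, and an edge $rv$ for each $v$ in no such set. These edges have $c_0=p+1$. Their second-stage cost is $t_g$ with probability $2^{-K_a}$, and $t_{a-1}$ otherwise.

Suppose we buy the unit edges of a hitting set. Together with the at most $p$ edges of any one color, they connect the graph. So for thresholds in $[t_{a-1},t_a)$, the expected value of $\kappa$ is at most $p2^{-K_a}$. The expected second-stage cost is thus at most $\sum_at_ap2^{-K_a}=1$.

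Conversely, a solution of cost at most $p$ buys only unit edges. Suppose it misses a set $S$ of color $a$. The cut $\delta(S)$ has no edge of color $a$ and at most $2f$ edges of each earlier color. All its other edges have second-stage cost at least $t_a$. Hence all its edges cost at least $t_a$ with probability at least
$$2^{-2f\sum_{a'<a}K_{a'}}\ge2^{-K_a/2}.$$
The expected cost is then at least $2^{K_a/2}/(gp)>p$, a contradiction.

So a solution of cost $z$ yields a hitting set of size at most $z$; if $z>p$, take all of $V_0$. A ratio below $\tau/2$ therefore decides satisfiability.

The instance has length polynomial in $p$ and $(8f)^g=2^{2^{O(\tau)}}$. Constant $\tau$ gives the first claim. For the second, take $\tau$ to be a sufficiently small multiple of $\log\log m$. Then $N\le m^{O(\log\log\log m)}$ and $\tau=\Omega(\log\log N)$. □

Finally, Theorem 3 does not extend from graphs to matroids.

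**Theorem 6.** *For some $\varepsilon>0$, the 2-stage stochastic matroid base problem on explicitly represented binary matroids with independent costs is NP-hard to approximate within $\varepsilon\log N$.*

**Proof.** Take a set cover instance with at most $m$ elements and at most $m$ sets, where $m\ge2$. Put $\Gamma=(m+1)m^5$. The matroid consists of the following vectors over GF(2).

- The incidence vector of each set has $c_0=1$ and $c_1=\Gamma$.
- Each unit vector has $c_0=m+1$. Its second-stage cost is $\Gamma$ with probability $m^{-5}$, and 0 otherwise.

If we buy a cover, we pay in the second stage only when at least two unit vectors are expensive. The expected payment is at most $m\Gamma\binom m2m^{-10}\le1$.

Conversely, a solution of cost at most $m$ buys only set vectors. These sets form a cover, since an uncovered element costs at least $\Gamma m^{-5}>m$ in expectation. The claim follows because set cover is NP-hard to approximate within $\Omega(\log m)$ [6]. □
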